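# The Price of Locality in Load-Distance Balancing with Convex Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract**

In load-distance balancing, users are assigned to servers so as to minimize the largest sum of network delay and congestion delay. We determine how well this can be done with local communication. We assume convex congestion functions of polynomial growth, disregard one user per server when measuring an algorithm's congestion, and do not limit message size or local computation.

In $\mathbb R^d$ the threshold ratio is $2-\frac1{d+1}$, which is $5/3$ in the plane. When network delay is a power of distance, every larger ratio is achieved by an adaptive protocol. Its communication distance is $O(\log n)$ times a radius set by the nearby workload, where $n$ is the number of users. Every smaller ratio requires distance $\Omega(k^{1/d})$ for $k$ servers, with polynomial congestion functions whose degree depends on the ratio. In general metrics with bounded service range, ratios strictly between $2-\frac1m$ and $2-\frac1{m+1}$ have locality $k^{1/m}$, up to logarithmic factors. Under the same conventions, the threshold for centralized polynomial time in the plane is $3/2$, unless P = NP.

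## 1 Introduction

A provider that operates many dispersed servers must decide which server handles each user. A nearby server may be busy, and an idle one may be far away. Bortnikov, Cidon and Keidar [5] captured this tension in the *load-distance balancing* (`LDB`) problem. They gave a centralized 2-approximation, `BFlow`, and a distributed $(2+\varepsilon)$-approximation, `Ripple`.

Their main goal was a protocol that communicates only as far as the load requires. `Ripple` behaves this way in simulations, but its worst-case convergence time is linear in the number of servers. This leaves a basic question: which approximation ratios are compatible with local communication?

We show that the answer is governed by the dimension of the network. Two conventions apply, both made precise in Section 3. Congestion functions are convex and grow at most polynomially. An algorithm is also forgiven one user per server, an allowance whose effect vanishes when every server can handle many users.

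| Ratio $\alpha$ | Network | Upper bound | Lower bound |
|---|---|---|---|
| $2-\frac1m<\alpha<2-\frac1{m+1}$ | general metrics, or $\mathbb R^d$ with $d\ge m$ | $O(k^{1/m}\log k\log n)$ | $\Omega(k^{1/m})$ |
| $2-\frac1{d+1}<\alpha<2$ | $\mathbb R^d$ | $O(\log n)$ | $\Omega(\log n)$ |
| $\alpha>2$, forgiving $2^d$ users | $\mathbb R^d$ | $O(1)$ | |

Table 1: **Communication distance, in units of the service range, for $k$ servers and $n$ users.**

In the plane, up to logarithmic factors, the required distance is $k$ below ratio $3/2$ and $\sqrt k$ between $3/2$ and $5/3$. Between $5/3$ and $2$ it is $\Theta(\log n)$.

The upper bounds are deterministic and allow arbitrary network delays within the service range. The lower bounds allow shared randomness and hold when network delay equals Euclidean distance. The polynomial lower bounds use congestion polynomials whose degree depends on $\alpha$.

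Our main tool is an algorithm, `Blend`, that merges independently computed assignments of overlapping regions (Section 4). If the overlaps are logarithmically wide and no user is in more than $m$ regions, it loses a factor of only $2-\frac1m+\varepsilon$. For power-law network delays in the plane, this also gives a polynomial-time $(3/2+\varepsilon)$-approximation. Any smaller ratio than $3/2$ is NP-hard to achieve for some degree of congestion (Appendix A).

Section 5 proves the upper bounds of Table 1. It then presents `Tide`, a protocol for power-law delays that needs no service range and no estimate of the optimum. Each user's convergence time depends only on the congestion around it and on $\log n$. Section 6 derives the polynomial lower bounds from Sperner's lemma, and shows that the factor $\log n$ is necessary.

## 2 Related Work

Bortnikov, Khuller, Li, Mansour and Naor [6] showed that factor 2 is the best possible in polynomial time for unrestricted `LDB`, and solved the problem exactly on a line. We know of no published ratio below 2 in the plane, and of no earlier tight locality bounds for `LDB`.

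Distributed load balancing without the distance term is well understood. Constant ratios are achievable in polylogarithmic time [1]. Bernstein, Gupta and Wang [3] obtain fractional $(1+\varepsilon)$-approximations in polylogarithmic time even on unrelated machines, by interpolating gradually between solutions. Direct interpolation can lose a factor of 2 in `LDB`, since an arbitrarily small share of a distant user pays the full network delay. Our transition procedure avoids this loss. Its analysis uses the familiar principle that spare capacity gives geometric progress, as with short augmenting paths in [1].

The closest result in form is by Coiteux-Roy et al. [8]. They proved that $c$-coloring $\chi$-chromatic graphs has locality $\tilde\Theta(n^{1/m})$, where $m=\lfloor (c-1)/(\chi-1)\rfloor$. Like them, we use network decompositions with few colors [11], and we use their method of covering one bad instance by a constant number of good ones. The merging procedure and the hard instances are specific to `LDB`.

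Sperner's lemma is a classical source of distributed lower bounds [9]. Large-scale dimension has been used to analyze local approximation of dominating sets [4]. Shifted grids are standard [7, 10], and our way of combining covers of different scales follows the union theorem for asymptotic dimension [2].

## 3 Problem Definition and System Model

### 3.1 The Assignment Problem

There is a set $S$ of $k\ge2$ servers and a set $U$ of at most $n$ users, $n\ge2$. User $u$ has network delay $D(u,s)\in[0,\infty]$ to server $s$, finite for at least one $s$. Server $s$ has a non-decreasing congestion function $\delta_s:[0,\infty)\to[0,\infty)$. We put $\delta_s(x)=\delta_s(0)$ for $x<0$.

Unless stated otherwise, each $\delta_s$ is *regular of degree $q$*: it is convex, and $\delta_s(tx)\le t^q\delta_s(x)$ for $t\ge1$. Polynomials of degree at most $q$ with non-negative coefficients are regular.

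Let $L(s)$ be the number of users that an assignment $\lambda$ sends to $s$. The *$c$-discounted cost* of $\lambda$ is

$$\max_u\ \big[D(u,\lambda(u))+\delta_{\lambda(u)}(L(\lambda(u))-c)\big].$$

The *cost* is the case $c=0$. We write $\mathrm{OPT}(V)$ for the least cost of assigning only the users in $V\subseteq U$. This is monotone in $V$, and we put $\mathrm{OPT}=\mathrm{OPT}(U)$. An assignment is an *$\alpha$-approximation up to $c$ users* if its $c$-discounted cost is at most $\alpha\,\mathrm{OPT}$.

Some allowance is necessary for locality. If $D\in\{0,\infty\}$, $\delta_s(L)=L$ and $\mathrm{OPT}=1$, a true ratio below 2 requires a matching that covers all users. This is a global task even on a path.

The allowance matters little for large servers. Suppose $\delta_s(N)\le\mathrm{OPT}$ for all $s$, and let $M=\max(L(s)-1,N)$. Then

$$\delta_s(L(s))-\delta_s(L(s)-1)\le\delta_s(M+1)-\delta_s(M)\le\big((1+1/N)^q-1\big)\delta_s(M).$$

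So an $\alpha$-approximation up to one user is a true $\alpha(1+1/N)^q$-approximation.

A *fractional assignment* of $V$ consists of weights $x(u,s)\ge0$ with $\sum_sx(u,s)=1$ for each $u\in V$. Its loads are $\ell_s=\sum_ux(u,s)$. Its cost is the maximum of $D(u,s)+\delta_s(\ell_s)$ over pairs with $x(u,s)>0$.

### 3.2 Distributed System Model

Users and servers occupy points of a metric space, and several may share a point. We consider two kinds of instances.

- In a *bounded-range* instance, $D(u,s)$ is arbitrary at distance at most 1 and infinite beyond it.
- In a *geometric* instance, the space is $\mathbb R^d$ and $D(u,s)=\|u-s\|_2^p$ for a fixed $p\ge1$.

The space, the servers, their congestion functions and the bound $n$ are public. A user's identifier, location and delays are initially private. Messages travel at unit speed, and their size and the local computation are unrestricted. We let users act for themselves; in [5] the nearest server acts for them.

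An algorithm has *locality* $T$ if the server chosen for $u$ depends only on public data and on the users within distance $T$ of $u$. The assignment that any protocol holds at time $T$ has locality $T$.

Hidden constants may depend on $d,m,p,q,c,\alpha$ and $\varepsilon$. We assume $0<\varepsilon<1$, and break all ties by a fixed rule.

## 4 Centralized Merging of Assignments

For convex congestion, the uniform average of $m$ assignments of cost $\Delta$ has cost at most $(2-\frac1m)\Delta$. The difficulty is to pass from one such average to another across a region boundary. We do this by letting a server admit new users only after enough old users have left.

### 4.1 A Single Transition

Let $G$ be a bipartite graph on $U\cup S$. Write $N(Z,t)$ for the set of users within $t$ hops of $Z$ in $G$. Put

$$\tau=1+\lceil\log_{1+\varepsilon}(2n/\varepsilon)\rceil,\qquad W=2\tau.$$

**Lemma 1** *Let $P,Z\subseteq U$ and $Q=N(Z,W)$. Let $\lambda$ be an assignment of $P$, and let $x$ be a fractional assignment of $Q$ with loads $\ell_s$, both using only edges of $G$. There is an assignment $\lambda'$ of $P\cup Z$ such that:*

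1. *$\lambda'=\lambda$ outside $Q$;*
2. *every assigned $u\in Q$ keeps its old server or has $x(u,\lambda'(u))>0$;*
3. *if a server $s$ receives a new user, then all its neighbors lie in $Q$, and its new load is at most $(1+\varepsilon)\ell_s+1$.*

*The restriction of $\lambda'$ to $Q$ is computable in polynomial time from $x$, $\lambda|_Q$, and the hop distances from $Z$ up to $W$.*

**Proof:** For each server with $\ell_s>0$, let $\mathrm{cap}_s=\lfloor(1+\varepsilon)\ell_s\rfloor+1$. Suppose each such server admits a fraction $a_s\in[0,1]$ of its $x$-load. The rejected part of user $u$, and the load that consequently stays at $s$, are

$$r_u(a)=\sum_s(1-a_s)x(u,s),\qquad R_s(a)=\sum_{u\in P\cap Q:\ \lambda(u)=s}r_u(a).$$

Both are non-increasing in $a$. Define $a^0=0$ and

$$a_s^{t+1}=\min\Big\{1,\ \max\Big\{0,\ \frac{\mathrm{cap}_s-R_s(a^t)}{\ell_s}\Big\}\Big\}.$$

By induction, $a^0\le a^1\le\cdots$.

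We first show that $a^\tau\equiv1$. Let $\Phi_t=\sum_s(1-a^t_s)\ell_s$. Then $\Phi_0\le n$ and $\sum_sR_s(a^t)\le\Phi_t$. If $y=(1-a_s^{t+1})\ell_s$ is positive, then

$$y\le\ell_s-\mathrm{cap}_s+R_s(a^t)\le R_s(a^t)-\varepsilon\ell_s\le R_s(a^t)-\varepsilon y.$$

Summing over $s$ gives $\Phi_{t+1}\le\Phi_t/(1+\varepsilon)$. Hence $R_s(a^{\tau-1})\le\varepsilon/2$ for every $s$. Since $\mathrm{cap}_s-\ell_s\ge\frac{\varepsilon}{1+\varepsilon}\mathrm{cap}_s\ge\varepsilon/2$, we get $a^\tau_s=1$.

We now stop each server at a time that depends on its position. Its hop distance from $Z$ is odd or infinite. Set

$$t(s)=\max\{0,\ \tau-(\mathrm{dist}_G(s,Z)-1)/2\},\qquad a_s=a_s^{t(s)}.$$

Let each $u\in(P\cup Z)\cap Q$ send $a_sx(u,s)$ to each server $s$, and leave $r_u(a)$ at $\lambda(u)$. Neighbors of $Z$ have $t(s)=\tau$, so users of $Z$ leave nothing behind. This is therefore a fractional assignment.

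Consider a server with $a_s>0$. It has $t(s)\ge1$, so all its neighbors lie in $Q$. Every server $s'$ that shares a neighbor with it has $t(s')\ge t(s)-1$. The load on $s$ is thus

$$a_s\ell_s+R_s(a)\le a_s^{t(s)}\ell_s+R_s(a^{t(s)-1})\le\mathrm{cap}_s.$$

By integrality of flows, there is an integral assignment with no larger support that respects the capacities of these servers. All other servers receive only users they already had. □

### 4.2 Blend

The input to `Blend` is a family of sets $U_i\subseteq U$, each with a fractional assignment $x_i$. Let $G$ be the union of their supports, and put $\Lambda=2mW=O(\log n)$. The family is an *$m$-cover* if every user $u$ lies in at most $m$ sets, and $N(u,\Lambda)\subseteq U_i$ for some $i$.

For $1\le j\le m+1$, define

$$t_j=2W(m+1-j),\qquad I_j(u)=\{i: N(u,t_j)\subseteq U_i\}.$$

These sets increase with $j$. We have $|I_1(u)|\ge1$ and $|I_{m+1}(u)|\le m$. Take the least $j\ge1$ with $|I_{j+1}(u)|\le j$. Then $|I_j(u)|\ge j$, so $I_j(u)=I_{j+1}(u)$ has exactly $j$ elements. Call this set the *type* of $u$.

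Let $Z_I$ be the set of users of type $I$, and let $Q_I=N(Z_I,W)$. For $|I|=j$ and $v\in Q_I$,

$$I=\{i:N(v,t_j-W)\subseteq U_i\}.\tag{1}$$

Indeed, some $u\in Z_I$ satisfies $N(u,t_{j+1})\subseteq N(v,t_j-W)\subseteq N(u,t_j)$. It follows from (1) that $Q_I\subseteq U_i$ for all $i\in I$, and that

$$Q_I\cap Q_J\neq\emptyset\ \text{ and }\ |J|\le|I|\quad\Longrightarrow\quad J\subseteq I.\tag{2}$$

`Blend` starts with the empty assignment and works in stages $j=1,\dots,m$. In stage $j$ it applies Lemma 1 to each type $I$ of size $j$, with $Z=Z_I$ and with $x=\frac1j\sum_{i\in I}x_i$ restricted to $Q_I$. By (2), the calls of one stage read and modify the assignments of disjoint sets of users, so their order is irrelevant.

**Theorem 1** *Suppose the congestion functions are convex and non-decreasing. Given an $m$-cover whose assignments have cost at most $\Delta$,* `Blend` *computes in polynomial time an assignment of $U$ in which every user $u$ and its server $s$ satisfy*

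$$D(u,s)+\delta_s\Big(\frac{L(s)-1}{1+\varepsilon}\Big)\le\Big(2-\frac1m\Big)\Delta.\tag{3}$$

*For regular functions of degree $q$, the 1-discounted cost is therefore at most $(1+\varepsilon)^q(2-\frac1m)\Delta$.*

**Proof:** By Lemma 1, the following holds after every call. If $v$ is assigned to $s$, then there is a processed type $J$ with $v\in Q_J$ and $x_i(v,s)>0$ for some $i\in J$.

We show that (3) also holds after every call. Consider the call for a type $I$ of size $j$. A server that receives no new user continues to satisfy (3). Let $s$ receive a new user, and let $v$ be any user of $s$ after the call. Then $v\in Q_I$. By the preceding paragraph and (2), $x_i(v,s)>0$ for some $i\in I$.

The congestion delay of $s$ is at most $\Delta-D(v,s)$ under $x_i$. It is at most $\Delta$ under each other $x_{i'}$; if $x_{i'}$ does not use $s$, this follows from monotonicity. By convexity, $\delta_s(\ell_s)\le\Delta-D(v,s)/j$. Since $L(s)-1\le(1+\varepsilon)\ell_s$, the left side of (3) is at most

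$$\Delta+(1-1/j)D(v,s)\le(2-1/m)\Delta.\qquad□$$

**Dependence.** Call two sets of the cover *adjacent* if their assignments share a user or a server. The types of the users in $U_i$ are determined by the sets within three adjacency steps of $U_i$, with their assignments. A call for $I\ni i$ reads the current assignment only inside $U_i$. By induction on the stages, the final server of a user in $U_i$ is determined by the sets within $O(m)$ steps of $U_i$.

### 4.3 The Plane

Given $\sigma>0$ and a *color* $i\in\{0,\dots,d\}$, partition $\mathbb R^d$ into half-open cubic *cells* of side $(d+1)\sigma$, shifted by $i\sigma(1,\dots,1)$.

**Lemma 2** *Every point is at sup-distance at least $\sigma/2$ from the complement of one of its $d+1$ cells.*

**Proof:** Each coordinate is closer than $\sigma/2$ to at most one multiple of $\sigma$. It therefore rules out at most one color. □

**Theorem 2** *For fixed $p$, $q$ and $\alpha>3/2$, geometric instances in the plane admit a polynomial-time $\alpha$-approximation up to one user.*

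**Proof:** We count arithmetic operations and evaluations of $D$ and $\delta_s$ as single steps. The optimum is one of at most $n^2k$ values $D(u,s)+\delta_s(L)$. We try them all and keep the best output. The case $\mathrm{OPT}=0$ is a matching problem, so rescale to $\mathrm{OPT}=1$.

Move users and servers to the nearest *sites* of a fine grid of constant spacing. Choose the spacing so that the delay of any pair at distance at most 2, before or after the move, changes by at most $\varepsilon$. Forbid pairs whose new delay exceeds $1+\varepsilon$. The optimum is now at most $1+\varepsilon$, allowed pairs are at distance at most 2, and each site reaches at most $\mu=O(1)$ sites.

Apply Lemma 2 to the first coordinate alone, with $\sigma=8\Lambda$. This gives two families of vertical strips of width $O(\log n)$. With any assignments along allowed pairs, the strips form a 2-cover. It remains to solve a strip.

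Let $K=\lceil\mu/\varepsilon\rceil$. A *plan* for a site $y$ with $n_y>0$ users gives each reachable site $z$ an integer $f(y,z)\ge0$, subject to

$$(1-\varepsilon)K\le\sum_zf(y,z)\le K.$$

Under this plan, $y$ sends $n_yf(y,z)$ pieces of weight $1/K$ to $z$. Site $z$ *accepts* if its servers can share the arriving pieces with all service delays at most $1+\varepsilon$. This is decided by dynamic programming over the servers at $z$. The state lists the remaining pieces from each of at most $\mu$ sites, so there are at most $(Kn+1)^\mu$ states.

Some choice of plans is accepted everywhere: take an optimal assignment, and round the fraction of $y$'s users sent to $z$ down to a multiple of $1/K$. Each site has $O(1)$ plans, and each acceptance test involves $O(1)$ consecutive rows. These rows contain $O(\log n)$ sites of the strip. A sweep along the strip, skipping empty stretches, thus finds accepted plans using $n^{O(1)}$ states.

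Divide each site's pieces equally among its users, and scale them up by at most $1/(1-\varepsilon)$ so that each user has total weight 1. This gives a fractional assignment of the strip with cost $1+O(\varepsilon)$. Theorem 1, with $m=2$ and small $\varepsilon$, completes the proof. □

## 5 Tide: an Adaptive Local Algorithm

### 5.1 Overview

The distributed algorithms cover the network by regions, solve each region optimally, and run `Blend`. When the service range is bounded, the regions can be fixed in advance.

**Theorem 3** *Fix $q$ and consider bounded-range instances.*

1. *In $\mathbb R^d$, every ratio $\alpha>2-\frac1{d+1}$ is achievable up to one user with locality $O(\log n)$.*
2. *In any metric space, every ratio $\alpha>2-\frac1m$ is achievable up to one user with locality $O(k^{1/m}\log k\log n)$.*
3. *In $\mathbb R^d$, every ratio $\alpha>2$ is achievable up to $2^d$ users with locality $O(1)$.*

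**Proof:** Optimal assignments of subsets have cost at most $\mathrm{OPT}$, and their edges have length at most 1. By Section 4.2, an $m$-cover by fixed regions of diameter $H\ge1$ gives ratio $(1+\varepsilon)^q(2-\frac1m)$ with locality $O(H)$.

(1) Use the cells of Lemma 2 with $\sigma=4\Lambda$.

(2) Join two servers if their distance is at most $2\Lambda+2$, and let $\beta=k^{-1/m}$. In one *pass*, repeatedly grow a ball in the remaining graph until its next layer has at most $\beta$ times as many vertices as the ball. Make the ball a cluster, postpone the layer to the next pass, and remove both.

These balls have radius $O(\beta^{-1}\log k)$, and a pass postpones at most a $\beta$ fraction of its vertices. After $m-1$ passes, at most $k^{1/m}$ servers remain. Their connected components are the clusters of pass $m$.

For each cluster, take the users within distance $\Lambda+1$ of it. Sets from the same pass are disjoint. Every user is within distance 1 of a server, so its ball of radius $\Lambda$ lies in one set. This is the required $m$-cover.

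(3) Take $M=\lceil d2^d/\varepsilon\rceil$ grids of side $3M$, shifted by $3i(1,\dots,1)$ for $0\le i<M$. Solve each cell optimally and average over the grids. Let $N_s$ be the largest load of $s$ in a single cell's solution. For every used pair, $D(u,s)\le\mathrm{OPT}$ and $\delta_s(N_s)\le\mathrm{OPT}$.

The unit ball around $s$ is cut by at most $d$ grids, each time into at most $2^d$ parts. The average load of $s$ is therefore at most $(1+\varepsilon)N_s$. Round separately in each cell of the first grid, using integrality of flows. This adds at most $2^d$ to each load, and gives ratio $1+(1+\varepsilon)^q$. □

A geometric instance has no fixed range. Its regions should be large near congestion and small elsewhere, while no point may lie in more than $d+1$ of them. `Tide` achieves this by letting a large region absorb the smaller regions of its own color that it touches.

### 5.2 Detailed Description

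Distances here and in Appendix B use the sup-norm. Set $m=d+1$ and

$$b=\max\{4d+5,\ 1+2^{dq}\},\qquad A=16b\Lambda,\qquad\sigma_j=Ab^j,\qquad\kappa=\frac1{4b(d+1)A}.$$

The cells of *level* $j\ge0$ are those of Lemma 2 with $\sigma=\sigma_j$. The *core* of such a cell consists of its points at distance at least $\sigma_j/4$ from its complement. The cell is *heavy* if its users alone have optimum greater than $b^{jp}$.

**The target assignment.** Define the $\kappa$-Lipschitz function

$$\psi(z)=\max\Big\{1,\ \max_{C\text{ heavy}}\big(b^{\,\mathrm{level}(C)+1}-\kappa\,\mathrm{dist}(z,C)\big)\Big\}.$$

A level-$j$ cell is *selected* if $b^j/2\le\psi<b^{j+1}$ throughout it. Link two selected cells of the same color if their cores intersect. A *region* is the union of the cores in one connected component. The target assignment is obtained by solving each region optimally and running `Blend`.

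**The protocol.** Each user $u$ follows three rules. The constants $K_1$ and $K_2$ are fixed in Appendix B.

1. *Test.* At startup, $u$ collects the users in its level-0 cells and tests these cells for heaviness. When it first learns that one of its level-$j$ cells is heavy, it tests its cells of level $j+1$.
2. *Announce.* If $u$ finds a heavy cell of level $j$, it notifies all users within distance $K_1\sigma_j$ of that cell.
3. *Assign.* Let $\mathrm{top}(u)$ be the highest level announced to $u$, or 0 if there is none. At startup, and whenever this value rises, $u$ collects the users within distance $K_2\sigma_{\mathrm{top}(u)}$. It computes the target assignment as if there were no other users, and adopts its own server in that assignment.

For a constant $K_3$, also fixed in Appendix B, define the *congestion radius* of $u$ by

$$\rho(u)=\sup\Big(\{1\}\cup\big\{r:\ \mathrm{OPT}(\text{users within }K_3r\log n\text{ of }u)>r^p\big\}\Big).$$

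Always $\rho(u)\le\max\{1,\mathrm{OPT}^{1/p}\}$. Here $\mathrm{OPT}^{1/p}$ is the distance at which network delay alone reaches the optimum. Away from congested areas, $\rho(u)$ can be much smaller.

**Theorem 4** *Fix $d,p,q$ and $\alpha>2-\frac1{d+1}$, and take $\varepsilon$ small enough. On geometric instances in $\mathbb R^d$,* `Tide` *stabilizes on an $\alpha$-approximation up to one user. By time $O(\rho(u)\log n)$, user $u$ has its final server and has sent and received its last message.*

The proof appears in Appendix B.

## 6 Lower Bounds

We construct instances that are nearly optimally solvable on every large ball but not as a whole. They are described by circuits.

An *$m$-circuit* is a directed acyclic graph whose edges are called *wires*. It has three kinds of nodes:

- a *source* has no incoming wire and at least one outgoing wire;
- a *gate* has at most two incoming wires and one outgoing wire;
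- a *sink* has $m+1$ incoming wires and no outgoing wire.

A *signal* is a set of wires that contains the outgoing wire of a gate whenever it contains an incoming one. It *serves* a source if it contains one of that source's wires. Its *width* is the largest number of its wires that enter one sink.

An *$h$-drawing* places the nodes at distinct points of $10\mathbb Z^d$, and draws the wires as edge-disjoint simple lattice paths of at most $h$ edges. No wire passes through a node. Apart from common end nodes, wires meet only at *crossings*, where exactly two wires run straight through. We also require that directed paths have at most $h$ wires, and that each wire into a sink is a single lattice edge starting at a gate. The last condition can be arranged by doubling the scale and inserting gates.

**Lemma 3** *Fix $d,m,h,c$, $p\ge1$ and $0<\gamma<1/4$. There is a $q$ with the following property. Every $h$-drawn $m$-circuit can be turned, in polynomial time, into a geometric instance in $\mathbb R^d$ with linearly many users and servers. Its congestion functions are polynomials of degree at most $q$ with non-negative coefficients, and it has one* source user *at each source. Moreover:*

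*(a) Given a signal of width at most 1, delete the users of the sources that it does not serve. The remaining users have an assignment of cost at most $1+\gamma$ that uses only distances at most 1.*

*(b) If the full instance has an assignment of $c$-discounted cost at most $2-\frac1{m+1}-\gamma$, then some signal of width at most $m$ serves all sources.*

The proof appears in Appendix A.

**Lemma 4** *For each $m\ge1$ there is an $h$ such that, for all large $N$, there is an $h$-drawn $m$-circuit in $\mathbb R^m$ with $O(N^m)$ wires and sets of sources $Y_0,\dots,Y_m$ satisfying:*

1. *for each $i$, a signal of width 1 serves all sources outside $Y_i$;*
2. *no signal of width at most $m$ serves all sources;*
3. *every point of $\mathbb R^m$ is at distance $\Omega(N)$ from some $Y_i$.*

**Proof:** For $m=1$, alternate $N+1$ sources with $N$ sinks along the line. Connect each source, through gates, to its neighboring sinks. Let $Y_0$ and $Y_1$ be the two end sources. Property 1 follows by sending everything left or everything right, Property 2 by counting, and Property 3 is clear.

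Let $m\ge2$. The hyperplanes $x_a\in\mathbb Z$ and $x_a-x_{a'}\in\mathbb Z$ triangulate $\mathbb R^m$ periodically. Create a sink for each $m$-simplex $\pi$. Create a source $(v,f)$ for each vertex $v$ and each map $f$ from $\{0,\dots,m\}$ to the $m$-simplices containing $v$. This source has one wire of each *label* $i\in\{0,\dots,m\}$. For every $\pi$ and $i$, a binary tree of gates collects the label-$i$ wires of the sources with $f(i)=\pi$, and leads into the sink $\pi$. All wires of this tree have label $i$.

This infinite circuit is periodic, has finitely many orbits of nodes, and has degrees at most $2m$. Place its nodes periodically in general position and draw its wires straight. On the quotient torus there are finitely many transversal double crossings if $m=2$, and none if $m\ge3$. Replace the finitely many arcs on the torus by paths in a sufficiently fine grid, lift back, and rescale. This gives an $h$-drawing with $h$ depending only on $m$.

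The simplex $\Sigma=\{N\ge x_1\ge\dots\ge x_m\ge0\}$ is a union of simplices of the triangulation. Let $F_0,\dots,F_m$ be its facets. Keep the sources with $v\in\Sigma$, and the sinks and trees of all simplices that touch $\Sigma$. Let $Y_i$ consist of the sources with $v\in F_i$, and delete their label-$i$ wires.

The wires of label $i$ form the signal required for Property 1. The facets have no common point, so compactness and scaling give Property 3.

For Property 2, take a signal that serves all sources. Call $(\pi,i)$ *lit* if the signal contains the label-$i$ wire into $\pi$. We claim that each vertex $v\in\Sigma$ has a label $i$ with $v\notin F_i$ such that $(\pi,i)$ is lit for every $\pi\ni v$. Otherwise, for each $i$ with $v\notin F_i$, choose $f(i)\ni v$ with $(f(i),i)$ unlit, and extend $f$ arbitrarily. Then $(v,f)$ is not served, a contradiction.

Give every vertex such a label. No vertex on $F_i$ has label $i$, so by Sperner's lemma some simplex $\pi$ has all $m+1$ labels on its vertices. All $m+1$ wires into $\pi$ belong to the signal. □

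**Theorem 5** *Fix $1\le m\le d$, $p\ge1$, $c\ge0$ and $\alpha<2-\frac1{m+1}$. For some degree $q$, every algorithm that gives an $\alpha$-approximation up to $c$ users on geometric instances in $\mathbb R^d$ needs locality $\Omega(k^{1/m})$, even when $n=O(k)$ and $\mathrm{OPT}\le2$. This holds with shared randomness and any failure probability below $\frac1{m+1}$. It also holds if the range is cut off at distance 1.*

**Proof:** Choose $\gamma$ with $\alpha(1+\gamma)\le\theta:=2-\frac1{m+1}-\gamma$. Apply Lemma 3 to the circuit of Lemma 4, obtaining an instance $E$. Let $E_i$ be $E$ without the source users of $Y_i$. Then $\mathrm{OPT}(E_i)\le1+\gamma$, while every assignment of $E$ has $c$-discounted cost greater than $\theta$. These instances have the same public data.

We may assume that no user chooses a server at distance 2 or more. On $E_i$ such a choice is already a failure, and we can replace it by the nearest server.

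Suppose the locality $T$ is a sufficiently small multiple of $N$. Fix the random bits and run the algorithm on $E$. Some server $s$ gives one of its users a discounted delay greater than $\theta$. Some $Y_i$ is farther than $T+2$ from $s$. All users within distance 2 of $s$ then make the same choices in $E_i$ as in $E$, so the algorithm fails on $E_i$.

Thus every choice of random bits fails on one of $m+1$ instances, and one of them has failure probability at least $\frac1{m+1}$. Finally, $k=\Theta(N^m)$. □

**Theorem 6** *For fixed $\alpha<2$, $p\ge1$ and $c\ge0$, an $\alpha$-approximation up to $c$ users needs locality $\Omega(\log n)$. This holds for geometric instances on the line with linear congestion and $\mathrm{OPT}\le2$, with or without a cutoff at distance 1, and for any failure probability below $1/2$.*

**Proof:** Choose an integer $B\ge5$ with $\alpha(1+1/B)\le2-5/B$. Put $\nu_j=\nu_0B^j$, for an integer $\nu_0\ge\max(c,1)$. At each point $j=1,\dots,N$, place $\nu_j$ users and a server with $\delta(L)=L/\nu_j$. Place one more user at 0. Thus $N=\Theta(\log n)$.

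Without the user at 0, the optimum is at most 1. Without the users at $N$, everyone can move one step right, so it is at most $1+1/B$.

Suppose the full instance has an assignment of discounted cost at most $2-5/B$. Users move at most one step, and server $j$ has load at most $3\nu_j$. If server $j$ serves a user at distance 1, its load is at most $\nu_j-4\nu_{j-1}$. At least $4\nu_{j-1}$ users then leave point $j$, so one of them uses server $j+1$. The user at 0 starts this chain, which ends in a contradiction at $j=N$.

Every server is at distance at least $N/2$ from one end, so the argument of Theorem 5 applies. □

The good instances in both proofs have $\rho(u)\le2$ for all users. Hence neither the threshold nor the factor $\log n$ in Theorem 4 can be improved, the latter for any ratio below 2.

## 7 Conclusion

For convex congestion of polynomial growth, and up to one user per server, the price of locality in $\mathbb R^d$ is $2-\frac1{d+1}$. Above this ratio, `Tide` communicates only as far as the nearby workload dictates, up to a factor $\log n$. Below it, polynomial communication distance is unavoidable.

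Our thresholds are tight for the class of all regular congestion functions. We have not determined them for one fixed degree, such as linear congestion with Euclidean delay, where they may be lower. We also leave open the locality exactly at the ratios $2-\frac1m$, protocols with small messages, and the polynomial-time threshold in dimensions above two.

## References

[1] S. Assadi, A. Bernstein, and Z. Langley. Improved Bounds for Distributed Load Balancing. *DISC*, 2020.

[2] G. Bell and A. Dranishnikov. On Asymptotic Dimension of Groups. *Algebraic & Geometric Topology*, 2001.

[3] A. Bernstein, A. Gupta, and Z. Wang. Distributed Load Balancing on Unrelated Machines. arXiv:2607.10075, 2026.

[4] M. Bonamy, C. Gavoille, T. Picavet, and A. Wesolek. Distributed Approximation Algorithms for Minimum Dominating Set in Locally Nice Graphs. arXiv:2507.04960, 2025.

[5] E. Bortnikov, I. Cidon, and I. Keidar. Scalable Load-Distance Balancing in Large Networks. CCIT Report 587, Technion, 2006.

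[6] E. Bortnikov, S. Khuller, J. Li, Y. Mansour, and J. Naor. The Load-Distance Balancing Problem. *Networks*, 2012.

[7] T. M. Chan. Approximate Nearest Neighbor Queries Revisited. *Discrete & Computational Geometry*, 1998.

[8] X. Coiteux-Roy, F. d'Amore, R. Gajjala, F. Kuhn, F. Le Gall, H. Lievonen, A. Modanese, M.-O. Renou, G. Schmid, and J. Suomela. No Distributed Quantum Advantage for Approximate Graph Coloring. *STOC*, 2024.

[9] M. Herlihy and N. Shavit. The Topological Structure of Asynchronous Computability. *J. ACM*, 1999.

[10] D. S. Hochbaum and W. Maass. Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI. *J. ACM*, 1985.

[11] N. Linial and M. Saks. Low Diameter Graph Decompositions. *Combinatorica*, 1993.

## A Circuit Realization and NP-Hardness

**Proof of Lemma 3:** Choose the following constants, in order:

- $\eta\le\gamma/2$, with $1/\eta$ an integer;
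- $t^*=10h/\eta$ and $\xi=\gamma/(4(t^*+1))$;
- an integer $q$ with $\eta(1+\xi/2)^q\ge2$;
- an integer $B>\max\{2/\gamma,\ 3(2d+h)(m+1)\}$;
- a positive integer $\nu_0\ge2c/\xi$.

*Sizes.* Each wire meets a bounded number of other wires. Color the wires greedily so that wires that meet have different colors. The depth of a wire is the length of the longest directed path ending with it. Give the wires positive integer *ranks* in the lexicographic order of (depth, color). Then move all wires that enter sinks to a common, higher rank.

Ranks are bounded and increase along directed paths. Two wires that meet anywhere other than at a sink have different ranks. The *size* of wire $w$ is $\nu_w=\nu_0B^{\mathrm{rank}(w)}$.

*Construction.* Remove the first unit of length of $w$ if it starts at a source, and the last unit if it ends at a gate. Mark the remaining path at spacing $\eta$, including its ends. At each crossing where $w$ has the lower rank, erase its marks at distance less than 1 from the crossing.

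Let $z_0,\dots,z_t$ be the remaining marks, so $t\le t^*$. Put a *group* of $\nu_w$ users at each mark. The wire has servers $s_0,\dots,s_t$, as follows.

| Server | Kind | Location | $\delta(L)$ |
|---|---|---|---|
| $s_0$ | switch | $z_0$ | $L/\nu_w$ |
| $s_i$, when $\lVert z_i-z_{i-1}\rVert=\eta$ | relay | $z_i$ | $1+\eta(L/\nu_w)^q$ |
| $s_i$, when $\lVert z_i-z_{i-1}\rVert=2$ | bridge | the crossing | $\eta(L/\nu_w)^q$ |

Put one user at each source. At each sink, put one *spare* relay with the size of the incoming wires. Define $s_{t+1}$ to be the next wire's switch if $w$ ends at a gate, and the spare relay if it ends at a sink.

*Part (a).* On a wire outside the signal, assign group $i$ to $s_i$. On a wire in the signal, assign group $i$ to $s_{i+1}$. Assign each remaining source user to the switch of one of its signal wires.

Every relay and bridge receives at most one group; for spare relays this uses width at most 1. Their users have delay at most $1+2\eta$. A switch outside the signal serves only its own group, with delay 1. A switch in the signal serves one source user or at most two groups of lower rank, all at distance 1. Their delay is at most $1+2/B$. This proves (a).

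*Part (b).* Take an assignment with the stated discounted cost, which is below 2. Relays serve only users at distance less than 1, and other servers only users at distance less than 2. A relay or bridge of size $\nu$ has load at most $(1+\xi)\nu$, and a switch has load at most $3\nu$.

Call a wire *open* if its switch serves a user at distance at least 1. That switch then has load at most $(\frac m{m+1}-\frac\gamma2)\nu_w$. So the $(t+1)\nu_w$ users of an open wire exceed the total load of its servers by at least

$$\Big(\frac1{m+1}+\frac\gamma2-t\xi\Big)\nu_w\ \ge\ \Big(\frac1{m+1}+\frac\gamma4\Big)\nu_w.\tag{4}$$

Marks of different wires are at distance at least 1, unless the wires enter the same sink. Lattice edges without a common endpoint are at distance at least 10. Hence, if $w$ ends at a gate, its users can use only its own servers and the following:

- the switch of the next wire;
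- the switches of other wires leaving the same source, if $w$ starts at a source;
- the bridges of lower-rank wires that cross $w$.

Using any of these switches opens its wire. The servers of lower rank in this list hold at most $3(2d+h)\nu_w/B<\nu_w/(m+1)$ users in total. Therefore, by (4), an open wire $w$ opens the next wire, provided that no wire of higher rank from the same source is open.

Each source user must use the switch of one of its wires, and so opens it. At each source, choose the open wire of highest rank. Add all open wires that leave gates. By the preceding paragraph, this is a signal, and it serves all sources.

Suppose all $m+1$ wires into some sink are open, and let $\nu$ be their common size. Their users can use only these wires' servers and the spare relay. By (4), the spare relay has load at least $(1+(m+1)\gamma/4)\nu>(1+\xi)\nu$, a contradiction. So the signal has width at most $m$. □

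**Theorem 7** *Fix $p\ge1$, $c\ge0$ and $\alpha<3/2$. For some degree $q$, it is NP-hard to find an $\alpha$-approximation up to $c$ users for geometric instances in the plane.*

**Proof:** Given a 3SAT formula, build a 1-circuit with a source for each clause and a sink for each variable. For each literal, a tree of gates collects one wire from every clause containing it, and leads into its variable's sink. The formula is satisfiable exactly when a signal of width at most 1 serves all sources.

All degrees are at most 3, so the circuit can be drawn, with crossings, in a grid of polynomial size. Refine the grid. Subdivide each wire, away from crossings, by a positive even number of new nodes, so that all pieces have bounded length. Starting from the wire's tail, make these nodes alternately sinks and sources. Direct the pieces into the new sinks and out of the new sources.

In a signal of width at most 1 that serves all sources, the presence of the first piece forces the presence of the last. Conversely, an original signal extends by taking the forward pieces of its wires and the backward pieces of all other wires. So subdivision preserves the answer.

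After inserting gates before the sinks, we have an $h$-drawing for an absolute constant $h$. Apply Lemma 3 with $m=1$ and $\alpha(1+\gamma)\le3/2-\gamma$. The approximation has discounted cost at most $3/2-\gamma$ exactly when the formula is satisfiable. □

**Remark.** The assumptions on congestion cannot simply be dropped. Give each switch the step function equal to 0 for $L\le2\nu_w/B$, to 1 for $2\nu_w/B<L\le\nu_w$, and to 2 beyond. Part (a) is unchanged. All the load bounds in part (b) now hold whenever the discounted cost is below 2. Hence, for arbitrary non-decreasing congestion functions, every ratio below 2 is NP-hard in the plane and needs locality $\Omega(k)$ on the line. In that generality, the ratio of `BFlow` is optimal even for Euclidean delays, unless P = NP.

## B Correctness and Convergence of Tide

**Lemma 5** *Every heavy cell of level $j$ is found, and its announcements are delivered, by time $O(\sigma_j)$.*

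**Proof:** This is immediate for $j=0$. For $j\ge1$, we claim that a heavy cell $C$ shares a user with a heavy cell of level $j-1$. Suppose not. Partition the users of $C$ by the color-0 cells of level $j-1$. Each part has an assignment of cost at most $b^{(j-1)p}$, whose edges have length at most $b^{j-1}$. A server is used by at most $2^d$ parts. The union of these assignments thus costs at most $(1+2^{dq})b^{(j-1)p}\le b^{jp}$, a contradiction.

So some user tests $C$ once the announcements of level $j-1$ have arrived. The test and its announcements take time $O(\sigma_j)$, and the times over all lower levels sum geometrically. □

**Lemma 6** *Each region lies inside one of its selected cells, called its root. The regions, with optimal assignments, form a $(d+1)$-cover.*

**Proof:** Selected cells with a common point differ in level by at most 1, because $b^{j+2}/2\ge b^{j+1}$. Distinct cells of one color and level are disjoint. Hence linked cells have levels $j-1$ and $j$ for some $j$. The smaller one has diameter $(d+1)\sigma_j/b<\sigma_j/4$ and meets the core of the larger, so it lies inside the larger.

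A cell is therefore linked to at most one larger cell. It cannot be linked to both a larger and a smaller cell, since three levels would then share a point. Each component is thus a star whose center contains the other cells. This center is the root. Regions of one color are disjoint, so each user lies in at most $d+1$ regions.

A root of level $j$ is not heavy, since $\psi\ge b^{j+1}$ on a heavy cell of that level. So an edge $(v,s)$ of its region's optimal assignment has length at most $b^j\le2\psi(v)$. As $\kappa\le1/4$, it follows that $\psi(v)/2\le\psi(s)\le2\psi(v)$. Every edge of $G$ therefore has length at most $4\psi$, evaluated at either endpoint.

Given a user $u$, choose $j\ge0$ with $\frac34b^j\le\psi(u)<\frac34b^{j+1}$. The function $\psi$ varies by at most $b^j/4$ on a level-$j$ cell, so all level-$j$ cells containing $u$ are selected. By Lemma 2, the core of one of them contains the ball of radius $\sigma_j/4$ around $u$. An edge with an endpoint in this ball has length less than $4b^{j+1}$. Since $4b^{j+1}\Lambda=\sigma_j/4$, every walk of $\Lambda$ hops from $u$ stays in the ball. Hence $N(u,\Lambda)$ lies in one region. □

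**Lemma 7** *For some constant $K_0$, the target server of $u$ is determined by the users and the values of $\psi$ within distance $K_0A\psi(u)$ of $u$.*

**Proof:** On a root of level $j$, and at the servers that its region uses, $\psi=\Theta(b^j)$. The levels of adjacent regions thus differ by $O(1)$. By Section 4.2, the target server depends only on the regions within $O(d)$ adjacency steps of a region containing $u$. These regions, and all selected cells meeting them, lie within distance $O(A\psi(u))$ of $u$.

Now take two instances that agree on the users and on $\psi$ in a ball of this radius. A cell inside the ball is selected in both or in neither. So the relevant regions and their assignments coincide. □

**Proof of Theorem 4:** Every region has optimum at most $\mathrm{OPT}$. By Lemma 6 and Theorem 1, the target assignment is an $\alpha$-approximation up to one user. We show that every user eventually adopts its target server.

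Set $K_1=K_0b+4b^2(d+1)$ and $K_2=K_1+d+1$. Let $t$ be the final value of $\mathrm{top}(u)$, and let $B_0$ be the ball of radius $K_0b\sigma_t$ around $u$. A heavy cell of level $j$ affects $\psi$ only within distance

$$b^{j+1}/\kappa=4b^2(d+1)\sigma_j.$$

By Lemma 5, heavy cells of level $j>t$ are farther than $K_1\sigma_j$ from $u$. They therefore do not affect $\psi$ on $B_0$. In particular $\psi(u)\le b^{t+1}$, so $B_0$ contains the ball of Lemma 7.

Every heavy cell that affects $\psi$ on $B_0$ lies within distance $K_2\sigma_t$ of $u$. It remains heavy in the instance that $u$ collects. Removing users creates no new heavy cell. The collected instance and the true instance thus agree on $B_0$, both in their users and in $\psi$. By Lemma 7, $u$ computes its target server.

Finally, we bound the time. The startup messages are delivered by time $O(\sigma_0)=O(\log n)$. Every other message that $u$ sends or receives is caused by a heavy cell, of some level $j$, lying within distance $O(\sigma_j)$ of $u$. Such a message is delivered by time $O(\sigma_j)=O(b^j\log n)$. Choose $K_3$ so that the whole cell lies within distance $K_3b^j\log n$ of $u$. Its users have optimum greater than $b^{jp}$, so $\rho(u)\ge b^j$. All activity of $u$ therefore ends by time $O(\rho(u)\log n)$. □
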